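\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\title{Sharp asymptotics of the Johnson-Lindenstrauss dimension\\
for $\eps^{-\beta}$ points, $3<\beta<4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $m(n,\eps)$ be the least $m$ such that every $n$-point Euclidean set $X$ has a map
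$f:X\to\R^m$, not necessarily linear, that preserves all squared distances up to a factor
$1\pm\eps$. For $\eps\to0$ and $n=\eps^{-\beta+o(1)}$ with fixed $3<\beta<4$, we prove
$$
m(n,\eps)=(2+o(1))\,\eps^{-2}\ln(\eps n).
$$
The lower bound holds for every fixed $\beta>3$, and the upper bound for every fixed
$2<\beta<4$. For $3<\beta<4$ the optimum cannot be reached by linear maps.

Previously only the order of magnitude $\eps^{-2}\ln(\eps^2n)$ was known, from the lower bound of
Larsen and Nelson \cite{LN17} and its complements \cite{AK17,Jain26}. Our formula shows that no
single constant turns that expression into an asymptotic equality.
\end{abstract}

\section{Introduction}

The basic result on reducing the dimension of Euclidean data is the {\em Johnson-Lindenstrauss (JL)
lemma} \cite{JL84}.

\begin{theorem}[JL lemma]
For every $n$-point set $X\subset\R^d$ and every $0<\eps<1/2$ there are $m=O(\eps^{-2}\ln n)$ and
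$f:X\to\R^m$ with
\begin{equation}\label{eq:jl}
\forall x,y\in X,\quad (1-\eps)\|x-y\|^2\le\|f(x)-f(y)\|^2\le(1+\eps)\|x-y\|^2 .
\end{equation}
\end{theorem}

Write $m(n,\eps)$ for the least dimension that works for all $n$-point sets. A random projection
gives $m(n,\eps)\le(8+o(1))\eps^{-2}\ln n$ as $\eps\to0$ \cite{DG03}. Larsen and Nelson \cite{LN17}
proved that $m(n,\eps)=\Omega(\eps^{-2}\ln(\eps^2n))$ in almost the whole range of parameters, and
conjectured that the right order is always $\min\{n,\eps^{-2}\ln(2+\eps^2n)\}$. This is now a theorem
\cite{AK17,Jain26}. Their lower bound can therefore be improved only by a bounded factor, and the
question is what that factor is.

\paragraph{Our Contribution}
We answer this question in a range where $n$ is polynomial in $1/\eps$. In all three theorems below,
$\beta$ is fixed, $\eps\to0$, and $n=\eps^{-\beta+o(1)}$.

\begin{theorem}\label{thm:main}
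If $3<\beta<4$, then $m(n,\eps)=(2+o(1))\,\eps^{-2}\ln(\eps n)$.
\end{theorem}

The ratio of $m(n,\eps)$ to $\eps^{-2}\ln(\eps^2n)$ thus tends to $2(\beta-1)/(\beta-2)$, which
depends on $\beta$. Each half of Theorem~\ref{thm:main} holds in a larger range.

\begin{theorem}\label{thm:lower}
If $\beta>3$, there is a set of $n$ points in dimension $\eps^{-2}\ln^{O(1)}(1/\eps)$ for which every
$f$ satisfying \eqref{eq:jl} has
$$
m\ge(2-o(1))\,\eps^{-2}\ln(\eps n).
$$
There is also such a set for which every linear $f$ satisfying \eqref{eq:jl} has
$m\ge(4-o(1))\,\eps^{-2}\ln(\eps^2n)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
If $2<\beta<4$, every $n$-point Euclidean set has a map satisfying \eqref{eq:jl} with
$$
m\le(2+o(1))\,\eps^{-2}\ln(\eps n).
$$
\end{theorem}

Theorem~\ref{thm:upper} assumes nothing about the aspect ratio or the ambient dimension. As an
example, take $n=\eps^{-3.5}$ and measure dimension in units of $\eps^{-2}\ln(1/\eps)$. The bound for
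random projections is $28$, linear maps need at least $6$, and the optimum is $5$.

Here is the intuition for the term $\eps n$. A good linear map into $\R^m$ spoils the distances from a
given unit vector to about $ne^{-m\eps^2/2}$ others. A nonlinear map may move the image of that vector
to repair them. It has $m\approx\eps^{-2}$ coordinates to adjust, which suggests the familiar
$\ln(\eps^2n)$. However, a few auxiliary points can confine the image to within about $\sqrt\eps$ of
its linear position. Each repair takes a step of length about $\eps$ in a new direction, so only about
$1/\eps$ repairs are possible. Solving $ne^{-m\eps^2/2}=1/\eps$ gives our formula.

The upper bound needs $\beta<4$ because it imposes about $n$ linear conditions on a matrix with about
$\eps^{-4}$ useful degrees of freedom. We do not know a matching upper bound for $\beta\ge4$, and we
prove nothing about fixed $\eps$.

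\begin{conjecture}
As $\eps\to0$, $m(n,\eps)=(2+o(1))\,\eps^{-2}\ln(\eps n)$ uniformly over $n\ge\eps^{-3}$.
\end{conjecture}

\subsection{Prior Work}

Alon \cite{Alon03} gave a lower bound within a factor $O(\ln(1/\eps))$ of the JL lemma. Larsen and
Nelson removed this factor, first for linear maps \cite{LN16} and then for all maps \cite{LN17}. Their
second proof turns a good embedding into a short description of a random point set. Alon and Klartag
\cite{AK17} extended the lower bound to all parameters. Jain \cite{Jain26} proved the matching upper
bound using linear maps. These results leave the leading constant undetermined.

The constant is known for the {\em distributional} problem, in which a random matrix must preserve the
norm of one fixed vector with probability $1-\delta$. Its order was found in \cite{JW13,KMN11}, and
Burr, Gao and Knoll \cite{BGK18} located the threshold at $(4+o(1))\eps^{-2}\ln(1/\delta)$. This does
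not constrain maps that depend on the data.

We borrow several ideas. The lower bound uses an encoding argument in the spirit of
\cite{LN17,AK17}, and the principle, going back to John \cite{John61}, that near-isometries are nearly
affine. The upper bound freezes violated constraints, as do Lovett and Meka \cite{LM15} and Jain
\cite{Jain26}. Jain's proof also exploits the quadratic number of degrees of freedom of a matrix. To
handle many scales we use the landmarks of Thorup and Zwick \cite{TZ05}, together with partitions of
unity of the kind used for Lipschitz extension \cite{LeeN05}.

\section{Preliminaries on Inner Products and Random Matrices}

Put $\ell=\ln(1/\eps)$. Both proofs use a constant $0<\gamma<1/100$, which is sent to $0$ at the end.
Implied constants may depend on $\beta$ and $\gamma$, the notation $\Ot$ also hides a fixed power of
$\ell$, and $\eps$ is always sufficiently small. For matrices, $\ip{\cdot,\cdot}$ is the Frobenius
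inner product. We write $u\odot v=(uv^T+vu^T)/2$, and $\avg$ for a uniform average over a finite set.

The first lemma is a crude form of the inner product sketches of \cite{KOR00,AK17}.

\begin{lemma}\label{lem:code}
Let $0<\tau\le\alpha\alpha'$. The $I\times J$ matrices $(\ip{u_i,v_j})$ with $\|u_i\|\le\alpha$ and
$\|v_j\|\le\alpha'$ have an entrywise $\tau$-net whose size has logarithm
$O\big((I+J)(\alpha\alpha'/\tau)^2\ln(I+J)\ln(2\alpha\alpha'/\tau)\big)$.
\end{lemma}

\begin{proof}
Rescale so that $\alpha=\alpha'=1$. Apply the JL lemma with accuracy $\tau/10$ to the vectors and the
origin, and round the images to a $(\tau/10)$-net of the ball of radius $2$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $g_1,\dots,g_m$ be independent standard Gaussian vectors and $M=\frac1m\sum_i(g_ig_i^T-I)$. If $B$
is symmetric and $\|B\|_F\le1$, then $\Pr(\ip{M,B}\ge s)\le\exp(-ms^2/(4+4s))$ for $s>0$.
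\end{lemma}

\begin{proof}
Diagonalizing $B$ gives $\ln\E e^{\theta(g^TBg-\tr B)}\le\theta^2/(1-2\theta)$ for $0\le\theta<1/2$.
Apply Markov's inequality with $\theta=s/(2+2s)$.
\end{proof}

\begin{lemma}[Tropp \cite{Tropp16}]\label{lem:tropp}
There is an absolute constant $C$ such that independent, centered, symmetric $d\times d$ random
matrices $Z_i$ satisfy
$$
\Big(\E\big\|{\textstyle\sum_i}Z_i\big\|_\op^2\Big)^{1/2}\le
C\sqrt{\ln(2d)}\,\big\|{\textstyle\sum_i}\E Z_i^2\big\|_\op^{1/2}
+C\ln(2d)\Big(\E\max_i\|Z_i\|_\op^2\Big)^{1/2}.
$$
\end{lemma}

\section{Lower Bound Proof}\label{sec:lower}

We construct a set on which every embedding is a linear map plus a perturbation of size about
$\sqrt\eps$. We then put signed weights on the pairs that the linear part treats worst, and show that
the perturbation hardly changes the weighted average of the errors. Take $\gamma<(\beta-3)/20$. We may
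assume $m\le4\beta\eps^{-2}\ell$, since otherwise both claims of Theorem~\ref{thm:lower} hold.

\paragraph{First Attempt}
Random points of $\R^d$ have no short linear dependencies, so nothing keeps an embedding of them close
to linear. Random sparse vectors do have such dependencies. They carry only $\Ot(n)$ random bits,
however, and for $\beta<4$ this is too little for a union bound over all linear maps. We therefore put
many points in each of a few small coordinate blocks. The errors involving a small group of blocks then
depend on only a small part of the linear map.

\paragraph{The Point Set}
Let $k$ and $d$ be powers of two with $\ell^{1000}\le k<2\ell^{1000}$ and
$k\eps^{-2}\le d<2k\eps^{-2}$. Put
$$
\eta=k^{-1/20}\le\ell^{-50},\qquad \nu=\lfloor n/(20k^2d)\rfloor,\qquad N=d\nu=\eps^{-\beta+o(1)}.
$$
Index the coordinates of $\R^d$ by the group $\mathbb{F}_2^{\log_2d}$. Choose a $k$-element subset $S$
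on which every nontrivial character has average $O(\sqrt{\ell/k})$. A random set works, by Hoeffding's
inequality (cf.\ \cite{AR94}). By Parseval's identity, every real function $\phi$ on the group satisfies
\begin{equation}\label{eq:mix}
\avg_a\Big(\avg_{i\in a+S}\phi(i)\Big)^2\le\Big(\avg_i\phi(i)\Big)^2+O(\ell/k)\max_i\phi(i)^2 .
\end{equation}
Each group element $a$ defines a {\em block}, with an isometry $V_a:\R^k\to\R^d$ that sends the
standard basis to $(e_{a+s})_{s\in S}$. Note that $\sum_aV_aV_a^T=kI$.

For every block $a$, draw $\nu$ independent standard Gaussian {\em samples} $g\in\R^k$, and form the
points $x=V_ag/\sqrt k$. Call this family of $N$ points $\cX$. Let $\cY$ be an independent copy, with
points written $y=V_bh/\sqrt k$.

Index $\R^k$ by $\{0,\dots,k-1\}$. For a sample $g$ of either family in block $a$, a Walsh character
$\chi\in\{\pm1\}^k$, and a dyadic interval $I$, put
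$$
z_{\chi,I}=V_a(\chi\cdot1_I\cdot g)/\sqrt{|I|},
$$
where products are coordinatewise. The hard set consists of all the points $\pm z_{\chi,I}$ and
$\pm e_i$. There are at most $8Nk^2+2d\le n$ of them, and we add arbitrary points to reach $n$.

We will use some properties of the samples that do not refer to an embedding and hold with probability
$1-O(\eps)$. Multiplying all samples by one character preserves their distribution. We can therefore fix
samples that have these properties after multiplication by any of the $k$ characters. The first property
is that
\begin{equation}\label{eq:regular}
\|g\|_\infty=O(\sqrt\ell)\ \text{ and }\ \|g\|^2=(1+o(1))k\ \text{ for all samples},\qquad
\big\|\avg gg^T-I\big\|_\op\le\eps^\gamma ,
\end{equation}
where the average is over any one block of either family.

\paragraph{Near-Linearity}
Suppose $f$ satisfies \eqref{eq:jl}. Put $F(z)=(f(z)-f(-z))/2$ and
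$K(z,z')=\ip{F(z),F(z')}-\ip{z,z'}$. Expressing the inner product through the four squared distances
between $f(\pm z)$ and $f(\pm z')$ gives
\begin{equation}\label{eq:K}
|K(z,z')|\le\eps(\|z\|^2+\|z'\|^2)/2 .
\end{equation}
Let $A$ be the $m\times d$ matrix with columns $F(e_i)$, and put
$$
\Gamma=A^TA,\qquad M=\Gamma-I,\qquad w(z)=F(z)-Az .
$$
Then $|M_{ij}|\le\eps$, so $\|\Gamma\|_F\le2\eps d$. Whenever $\sum c_iz_i=0$, \eqref{eq:K} gives
$$
\Big\|\sum c_iw(z_i)\Big\|^2=\sum_{i,j}c_ic_jK(z_i,z_j)\le\eps\Big(\sum|c_i|\Big)\Big(\sum|c_i|\|z_i\|^2\Big).
$$
Since $w(e_i)=0$, it follows that $\|w(z_{\chi,I})\|=O(\ell^{3/4}\sqrt\eps)$ when $|I|=1$. It also
follows that, if $I$ has halves $I'$ and $I''$,
$$
\big\|w(z_{\chi,I})-\big(w(z_{\chi,I'})+w(z_{\chi,I''})\big)/\sqrt2\big\|=O(\sqrt{\eps\ell}).
$$
Some character equals $1$ on $I'$ and $-1$ on $I''$, and $w$ is odd. Hence
$\avg_\chi\ip{w(z_{\chi,I'}),w(z_{\chi,I''})}=0$. The largest value of
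$(\avg_\chi\|w(z_{\chi,I})\|^2)^{1/2}$ at a level thus grows by $O(\sqrt{\eps\ell})$ per level. There are
$O(\ln\ell)$ levels, so at the top it is at most $\ell\sqrt\eps$. After multiplying all samples by a
suitable character, we have
\begin{equation}\label{eq:w}
\avg_{x\in\cX}\|w(x)\|^2\le2\ell^2\eps,\qquad \max_{x\in\cX}\|w(x)\|^2=\Ot(\eps),\qquad
\max_{x\in\cX}\|A^Tw(x)\|_\infty=\Ot(\eps),
\end{equation}
and likewise for $\cY$. The last bound holds because $(A^Tw(x))_i=K(e_i,x)-(Mx)_i$. We will estimate
each term of
\begin{equation}\label{eq:split}
K(x,y)=x^TMy+\ip{w(x),Ay}+\ip{Ax,w(y)}+\ip{w(x),w(y)} .
\end{equation}

\paragraph{The Weights}
Let $\cQ$ be an $\eps^{10}$-net, in Frobenius norm, of the $k\times k$ matrices with $\|C\|_F=1$ and
$\|C\|_\op\le\eta$. We take it to consist of such matrices, to be closed under transposition, and to have
$\ln|\cQ|=\Ot(1)$. Write $M_{ab}=V_a^TMV_b$. The next lemma, proved in Section~\ref{sec:good}, is where the
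rank of $A$ enters.

\begin{lemma}\label{lem:good}
For a fraction $p=\Omega(1/\ell)$ of the pairs of blocks $(a,b)$, there is $C_{ab}\in\cQ$ with
$\ip{C_{ab},M_{ab}}\ge(1-2\gamma)k/\sqrt m$.
\end{lemma}

Call these pairs {\em good}. Let $D$ be a parameter with
\begin{equation}\label{eq:D}
\nu\eps^{-\gamma}\le D\le\nu^2\eps^{3\gamma}.
\end{equation}
Define $t$ by $\Pr(N(0,1)\ge t)=1/D$, so that $t^2=(2+o(1))\ln D$. Put
$t'=De^{-t^2/2}/\sqrt{2\pi}\in[t,t+1]$. Say that $g$ is {\em $C$-typical} if $\|g\|_\infty\le\ell$ and
$|\,\|C^Tg\|-1|\le\ell^2\eta$. By Gaussian concentration this fails with probability
$e^{-\Omega(\ell^2)}$. Define
$$
\Psi_C(g,h)=\begin{cases}D\,\sign(g^TCh)&\text{if $|g^TCh|\ge t$, $g$ is $C$-typical and $h$ is $C^T$-typical,}\\
0&\text{otherwise.}\end{cases}
$$
For $x=V_ag/\sqrt k$ and $y=V_bh/\sqrt k$, let $\Psi(x,y)=\Psi_{C_{ab}}(g,h)$ if $(a,b)$ is good, and $0$
otherwise.

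If $g$ is $C$-typical and $h$ is a fresh Gaussian vector, then
\begin{equation}\label{eq:first}
\E_h|\Psi_C(g,h)|=2+O(\ell^{-40}),\qquad \big\|\E_h[\Psi_C(g,h)h]-2t'C^Tg\big\|=O(\ell^{-40}).
\end{equation}
If also $\tilde g$ is $\tilde C$-typical and $|\ip{C^Tg,\tilde C^T\tilde g}|\le\ell^2\eta$, then
\begin{equation}\label{eq:second}
\E_h|\Psi_C(g,h)\Psi_{\tilde C}(\tilde g,h)|=O(1),\qquad
|\E_h\Psi_C(g,h)\Psi_{\tilde C}(\tilde g,h)|=O(\ell^{-40}).
\end{equation}
Indeed, $(g^TCh,\tilde g^T\tilde Ch)$ has covariance $I+O(\ell^{-48})$. On the disc of radius $\ell$ its
density is $1+O(\ell^{-46})$ times the standard one. The events that it leaves this disc, or that $h$ is
not typical, have probability $e^{-\Omega(\ell^2)}$, which is negligible against any fixed power of $D$.
This gives \eqref{eq:second}. The same argument in one dimension gives \eqref{eq:first}, because the
component of $h$ orthogonal to $C^Tg$ is centered and independent of $g^TCh$.

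We need three more properties of the samples, proved in Section~\ref{sec:sample}.

\begin{lemma}\label{lem:sample}
Assume \eqref{eq:D}. With probability $1-O(\eps)$ the following hold for all $C,\tilde C\in\cQ$, and also
with $\cX$ and $\cY$ exchanged.
\begin{enumerate}
\item[(a)] In each block of $\cX$, all but $\Ot(1)$ samples are $C$-typical.
\item[(b)] For any two blocks of $\cX$, possibly equal, only $\Ot(1)$ pairs of distinct samples $g,\tilde g$
from them are respectively $C$- and $\tilde C$-typical and have $|\ip{C^Tg,\tilde C^T\tilde g}|>\ell^2\eta$.
\item[(c)] Let $g$ range over a block of $\cX$ and $h$ over a block of $\cY$. If $\phi(g,h)$ is
$|\Psi_C(g,h)|$ or an entry of $\Psi_C(g,h)gh^T$, then $|\avg_{g,h}\phi-\avg_g\E_h\phi|\le\eps^\gamma$.
\end{enumerate}
\end{lemma}

\paragraph{The Linear Term}
Fix a good pair, and recall that $\|M_{ab}\|_F\le\eps k$. By Lemma~\ref{lem:sample}(a,c),
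\eqref{eq:first} and \eqref{eq:regular}, the average of $\Psi(x,y)\,x^TMy$ over these two blocks is
$$
\frac{2t'}k\avg_g g^TM_{ab}C_{ab}^Tg+O(\eps\ell^{-40})=\frac{2t'}k\ip{C_{ab},M_{ab}}+O(\eps\ell^{-40}).
$$
Similarly, the average of $|\Psi|$ over them is $2+o(1)$. Over all of $\cX\times\cY$ we get
\begin{equation}\label{eq:linear}
\avg\Psi(x,y)\,x^TMy\ge\frac{2pt(1-2\gamma)}{\sqrt m}-o(\eps/\ell),\qquad
\avg\Psi(x,y)K(x,y)\le(2+o(1))p\eps ,
\end{equation}
where the second bound uses \eqref{eq:K}. If $f$ is linear then $w=0$, and \eqref{eq:linear} yields
\begin{equation}\label{eq:conclusion}
m\ge(1-2\gamma)^2(2-o(1))\,\eps^{-2}\ln D .
\end{equation}
Taking $D=\nu^2\eps^{3\gamma}$ and letting $\gamma\to0$ proves the second claim of
Theorem~\ref{thm:lower}.

For general $f$ we take $D=\eps^{1+14\gamma}N$, which satisfies \eqref{eq:D}. It now suffices to show that
each of the last three terms of \eqref{eq:split}, weighted by $\Psi$, has average $o(\eps/\ell)$. Then
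\eqref{eq:conclusion} follows again, and letting $\gamma\to0$ proves the first claim.

\paragraph{Encoding Argument}
Split $\cX$ into equal {\em groups}, each a union of blocks, of size $n_0$ with
$\eps^{1+13\gamma}N\le n_0<2\eps^{1+13\gamma}N$. Then $d\le n_0$ and $D/n_0\le\eps^\gamma$. Fix a group
$\cX_0$. Below, $\avg_x$ ranges over $\cX_0$ and $\avg_y$ over $\cY$, while $\E_y$ refers to a uniform
block and a fresh Gaussian vector. Put $\lambda(y)=\avg_x|\Psi(x,y)|$. Call $y$ {\em light} if
$\lambda(y)\le\eps^{-\gamma}$, and {\em heavy} otherwise. Define three functions that vanish on heavy $y$
and on light $y$ are given by
$$
\phi_1(y)=\lambda(y),\qquad \phi_2(y)=\frac1\eps\avg_x\Psi(x,y)\ip{w(x),Ay},\qquad
\phi_3(y)=\frac1\eps\Big\|\avg_x\Psi(x,y)w(x)\Big\|^2 .
$$
By \eqref{eq:w} they are bounded by $\Ot(\eps^{-2\gamma})$.

Given $\cX$, these functions have short approximate descriptions. First we list the good pairs that
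involve a block of $\cX_0$, with their matrices $C_{ab}$. This takes $\Ot(dn_0/\nu)=\Ot(\eps^{-3+13\gamma})$
bits and determines $\Psi$ and $\lambda$ exactly. Next we record the matrices $(\ip{w(x),Ae_i})_{x,i}$ and
$(\ip{w(x),w(\tilde x)})_{x,\tilde x}$ to accuracy $\eps^{1+3\gamma}$. By Lemma~\ref{lem:code} and
\eqref{eq:w}, this takes
$$
\Ot\big((n_0+d)\,\eps^{-1-6\gamma}\big)=\Ot(\eps^{7\gamma}N)
$$
bits. It determines each $\phi_i$ up to a uniform error $\Ot(\eps^\gamma)$.

The $N$ points of $\cY$ are independent of each other and of $\cX$. For any one description, Hoeffding's
inequality shows that the average of a decoded function over $\cY$ is within $\eps^\gamma$ of its mean,
except with probability $\exp(-\eps^{6\gamma}N/\Ot(1))$. A union bound over descriptions and groups gives
our last property of the samples: for every admissible $f$,
\begin{equation}\label{eq:uniform}
\avg_y\phi_i=\E_y\phi_i+\Ot(\eps^\gamma)\qquad(i=1,2,3).
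\end{equation}
We require the same with $\cX$ and $\cY$ exchanged.

\paragraph{Analysis}
Fix the block of $y$. The bounds \eqref{eq:second} apply to $\Psi(x,y)\Psi(\tilde x,y)$ for all but a
fraction $1/n_0+\Ot(\nu^{-2})$ of the pairs $x,\tilde x\in\cX_0$, by Lemma~\ref{lem:sample}(b). This
fraction is $O(\eps^\gamma/D)$, and for every pair the expected absolute value of the product is $O(D)$.
Therefore
\begin{equation}\label{eq:moments}
\E_y\lambda^2=O(1),\qquad \eps\,\E_y\phi_3\le O(\ell^{-40})\avg_x\|w(x)\|^2+\Ot(\eps^{1+\gamma}).
\end{equation}
In particular, heavy points contribute $O(\eps^\gamma)$ to $\E_y\lambda$. By Lemma~\ref{lem:sample}(c) we
have $\avg_y\lambda\le\E_y\lambda+\eps^\gamma$. Subtracting \eqref{eq:uniform} for $\phi_1$ shows that heavy
points contribute $\Ot(\eps^\gamma)$ to $\avg_y\lambda$ as well.

Consider the last term of \eqref{eq:split}. By \eqref{eq:w} and Cauchy-Schwarz,
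$$
\Big|\avg_{x,y}\Psi(x,y)\ip{w(x),w(y)}\Big|\le\sqrt{2\ell^2\eps}\,\Big(\eps\avg_y\phi_3\Big)^{1/2}+\Ot(\eps^{1+\gamma}).
$$
By \eqref{eq:uniform}, \eqref{eq:moments} and \eqref{eq:w}, the average of this over the groups is
$O(\ell^{-18}\eps)$.

Now consider the second term of \eqref{eq:split}. By \eqref{eq:uniform} for $\phi_2$ and the bounds on heavy
points, we may replace $\avg_y$ by $\E_y$ at a cost of $\Ot(\eps^{1+\gamma})$. From here on $x$ ranges over all
of $\cX$. We have
$$
\avg_{x,b}\|V_b^TA^Tw(x)\|^2/k=\avg_x\|A^Tw(x)\|^2/d\le\|\Gamma\|_\op\cdot2\ell^2\eps/d\le4\ell^2\eps^2 .
$$
So \eqref{eq:first} and Lemma~\ref{lem:sample}(a) give
\begin{equation}\label{eq:mixed}
\avg_x\E_y\Psi(x,y)\ip{w(x),Ay}=\frac{2t'}{\sqrt k}\avg_x\ip{w(x),AY_ag}+O(\ell^{-39}\eps),
\qquad Y_a=\avg_bV_bC_{ab}^T .
\end{equation}
Here $x=V_ag/\sqrt k$, and $C_{ab}=0$ for pairs that are not good. Since $\sum_bV_bV_b^T=kI$, every vector
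$v$ satisfies $\|Y_av\|^2\le(k/d)\avg_b\|C_{ab}^Tv\|^2$. Thus $\|Y_a\|_F^2\le k/d$ and
$\|Y_a\|_\op^2\le\eta^2k/d$, and
$$
\|AY_a\|_F^2=\ip{\Gamma,Y_aY_a^T}\le\|\Gamma\|_F\|Y_a\|_\op\|Y_a\|_F\le2\eps\eta k .
$$
By Cauchy-Schwarz, \eqref{eq:regular} and \eqref{eq:w}, the right side of \eqref{eq:mixed} is
$O(\ell^{3/2}\sqrt\eta\,\eps+\ell^{-39}\eps)=o(\eps/\ell)$.

The third term of \eqref{eq:split} is handled by exchanging $\cX$ and $\cY$, because
$\Psi_C(g,h)=\Psi_{C^T}(h,g)$. This proves Theorem~\ref{thm:lower}, given the two lemmas.

\subsection{Proof of Lemma~\ref{lem:good}}\label{sec:good}

Put $R=k^{1/6}$ and $\Lambda=\eps d/R$. Let $\Gamma_+$ be the spectral part of $\Gamma$ with eigenvalues
above $\Lambda$, and let $M'=M-\Gamma_+$. We have $0\preceq\Gamma_+\preceq\Gamma^2/\Lambda$ and
$(\Gamma^2)_{ii}\le2\eps^2d$. So all entries of $\Gamma_+$ are at most $2\eps R$ in absolute value, and
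$\tr\Gamma_+=o(d)$. The matrix $\Gamma-\Gamma_+$ has rank at most $m=o(d)$ and trace $(1-o(1))d$. Hence
$$
(1-o(1))\frac d{\sqrt m}\le\|M'\|_F\le3\eps d,\qquad \|M'\|_\op\le\Lambda,\qquad |M'_{ij}|\le3\eps R,
$$
and $\ip{M',M}=\|M'\|_F^2-\tr\Gamma_+=(1-o(1))\|M'\|_F^2$.

Choose $a,b$ uniformly and independently, and put $W=V_a^TM'V_b$ and $\sigma=(k/d)\|M'\|_F$. Then
$\E\|W\|_F^2=\sigma^2$ and $\E\ip{W,M_{ab}}=(1-o(1))\sigma^2$. Also $\sigma\ge(1-o(1))k/\sqrt m$, so
$\sigma^2=\Omega(\eps^2k^2/\ell)$. The variable
$$
\xi=\ip{W,M_{ab}}-(1-\gamma)\frac k{\sqrt m}\|W\|_F
$$
has $\E\xi\ge\gamma\sigma^2/2$ and $\xi\le\eps k\|W\|_F$. By Cauchy-Schwarz, $\xi\ge\gamma\sigma^2/4$ with
probability at least $\gamma^2\sigma^2/(16\eps^2k^2)=\Omega(1/\ell)$. On this event
$\|W\|_F=\Omega(\eps k/\ell)$.

To bound the operator norm, write
$$
k^{-4}\tr(W^TW)^2=\avg_{j,j'\in b+S}\Big(\avg_{i\in a+S}M'_{ij}M'_{ij'}\Big)^2 .
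$$
Apply \eqref{eq:mix} to the average over $a$. The main term becomes
$\avg_{i,i'}(\avg_{j\in b+S}M'_{ij}M'_{i'j})^2$, and we apply \eqref{eq:mix} again to the average over $b$.
This gives
$$
k^{-4}\E\|W\|_\op^4\le d^{-4}\tr(M'^4)+O(\ell/k)(\eps R)^4=O(\ell k^{-1/3}\eps^4).
$$
By Markov's inequality, $\|W\|_\op=O(\ell^{1/2}k^{-1/12})\eps k$ on at least half of the event above. There
$\|W\|_\op\le\eta\|W\|_F$, and the point of $\cQ$ nearest to $W/\|W\|_F$ serves as $C_{ab}$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{sec:sample}

We first show that, in every block and for every $v$ with $\|v\|\le1+\ell^2\eta$,
\begin{equation}\label{eq:caps}
\text{only $\Ot(1)$ samples satisfy } |\ip{g,v}|\ge t .
\end{equation}
By \eqref{eq:regular} it is enough to treat $v$ in an $\eps$-net, with threshold $t-1/\ell$. For such a $v$
each sample qualifies with probability $O(1/D)$. So $j$ samples qualify with probability at most
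$(O(\nu/D))^j\le2^{-j}$. There are $\exp(\Ot(1))$ choices of block and net point, and a suitable $j=\Ot(1)$
suffices. The same union bound over $\cQ$ proves (a).

For (b), view the offending pairs as the edges of a graph. If $g$ is $C$-typical, then
$\|\tilde CC^Tg\|\le2\eta$. Thus every neighbor of $g$ has inner product at least $\ell^2/2>t$ in absolute
value with one fixed unit vector. The same applies to $\tilde g$, so by \eqref{eq:caps} all degrees are
$\Ot(1)$. It also follows that a given pair is an edge with probability $e^{-\Omega(\ell^4)}$. Disjoint
pairs are independent, so a matching of size $j$ exists with probability at most $2^{-j}$. After a union
bound, all matchings have size $\Ot(1)$. The graph therefore has $\Ot(1)$ edges.

For (c), condition on $\cX$ satisfying \eqref{eq:caps}. The $\nu$ variables $\sum_g\phi(g,h)$, one for each
sample $h$, are independent. They are bounded by $\Ot(D)$, and by \eqref{eq:first} their expected absolute
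values are $\Ot(\nu)$. By Bernstein's inequality and \eqref{eq:D}, their sum deviates from its mean by
$\eps^\gamma\nu^2$ with probability at most
$2\exp(-\eps^{2\gamma}\nu^2/\Ot(D))\le2\exp(-\eps^{-\gamma}/\Ot(1))$. A union bound over the $\exp(\Ot(1))$
choices finishes the proof. \qed

\section{Upper Bound Proof}\label{sec:upper}

We start from a Gaussian projection and correct it twice. A linear correction makes about $n$ selected
lengths almost exact, which halves the variance of the error for most pairs. A nonlinear correction then
repairs the fewer than $1/\eps$ bad pairs at each point. The main difficulty is that the repairs at nearby
points must not damage short distances. The selected lengths are chosen to prevent this.

Notation starts afresh in this section. Let $X\subset\R^n$ have $n$ points, and put
$$
m=\lceil2(1+10\gamma)\eps^{-2}\ln(\eps n)\rceil .
$$
Fix an integer $J$ with $\beta(1+1/(2J))<4$. Then $L=\ell^2n^{1+1/(2J)}$ satisfies
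$\sqrt L\le\eps^{-2+\Omega(1)}$.

\paragraph{Landmarks}
For $0\le j\le J$, let $\rho_j(x)>0$ be the least radius of a closed ball around $x$ that contains
$\lceil n^{j/(2J)}\rceil+1$ points of $X$. Each $\rho_j$ is $1$-Lipschitz on $X$, and $\rho_0(x)$ is the
distance to the nearest other point. Sample each point into a set $X_j$ independently with probability
$\min\{1,10n^{-j/(2J)}\ln n\}$. By Chernoff bounds, we can fix these sets of {\em landmarks} so that:
\begin{itemize}
\item every $x$ has a landmark $p_j(x)\in X_j$ within distance $\rho_j(x)$;
\item for $j<J$, every $x$ has $O(n^{1/(2J)}\ell)$ landmarks of $X_j$ at distance less than $\rho_{j+1}(x)$;
\item $|X_J|=O(\sqrt n\,\ell)$.
\end{itemize}
For $j<J$, the {\em cell} of $c\in X_j$ is $\{x\in X:\|x-c\|<\rho_{j+1}(x)\}$. The cell of $c\in X_J$ is all
of $X$.

Project each $x$ orthogonally to the span of $X_J$ and divide by $\rho_J(x)$. This gives $n$ vectors $v_x$
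of norm at most $1$. Let $U_0$ be spanned by $X_J$ and the top $\lceil\sqrt n\rceil$ eigenvectors of
$\sum v_xv_x^T$. If $U\supseteq U_0$ and $P$ is the projection onto $U^\perp$, then
\begin{equation}\label{eq:pca}
\|Px\|\le\rho_J(x),\qquad \sum_{y\in X}\frac{\ip{Px,Py}^2}{\rho_J(x)^2\rho_J(y)^2}\le\sqrt n\qquad(x\in X).
\end{equation}

\paragraph{The Linear Correction}
Write $\Sym(U^\perp)$ for the symmetric matrices $H$ with $H=PHP$, and $\Pi$ with a subscript for an
orthogonal projection in this space. We prove the next lemma in Section~\ref{sec:linear}.

\begin{lemma}\label{lem:linear}
There are a subspace $U\supseteq U_0$ of dimension $\Ot(\sqrt L)$ and an orthogonal decomposition
$\Sym(U^\perp)=\cC\oplus\cN$ with the following properties.
\begin{enumerate}
\item[(a)] Let $H\in\cN$ with $\|H\|_F\le1$. Then $|x^THx|\le\eps^2\rho_J(x)^2$ for all $x\in X$. If $x,y$
lie in the cell of a landmark $c$, then
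$$
|(x-y)^TH(x+y-2c)|\le\eps^2\|x-y\|\,\|x+y-2c\| .
$$
\item[(b)] $\dim\cC\le L$, and an orthonormal basis $(E_\alpha)$ of $\cC$ has
$\|\sum_\alpha E_\alpha^2\|_\op\le2\sqrt L$.
\end{enumerate}
\end{lemma}

Let $A$ have rows $g_i^T/\sqrt m$, where $g_1,\dots,g_m$ are independent standard Gaussian vectors in
$U^\perp$. Put
$$
M=A^TA-P,\qquad S=\Pi_\cC M,\qquad G=\Pi_\cN M .
$$
Then $S=\frac1m\sum_iZ_i$ with $Z_i=\sum_\alpha\ip{g_ig_i^T-P,E_\alpha}E_\alpha$. The coefficients in $Z_i$
are uncorrelated, have variance $2$, and have $L^q$ norm $O(q)$. So $\|\E Z_i^2\|_\op\le4\sqrt L$, and taking
$q=\ln m$ gives $\E\max_i\|Z_i\|_F^2=O(\ell^2L)$. By Lemma~\ref{lem:tropp}, with probability $1-o(1)$,
\begin{equation}\label{eq:S}
\|S\|_\op=o(1).
\end{equation}

\paragraph{Repairing One Point}
For each point separately, a small change of $G$ makes all distances from that point accurate. The proof is
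in Section~\ref{sec:repair}.

\begin{lemma}\label{lem:repair}
With probability $1-o(1)$, every $a\in X$ has a matrix $\Delta_a\in\cN$ with
$\|\Delta_a\|_F\le\eps^{1/2+\gamma/5}$ such that $H_a=G-\Delta_a$ satisfies
\begin{align}
|(a-y)^TH_a(a-y)|&\le(1-\gamma)\eps\|a-y\|^2&&(y\in X),\label{eq:fine}\\
|u^TH_av|&\le5\eps\|u\|\|v\|&&(u,v\in X-X).\label{eq:crude}
\end{align}
\end{lemma}

Fix $A$ satisfying this lemma and \eqref{eq:S}.

\paragraph{Gluing the Repairs}
Let $q=\lceil\ln n\rceil$. For $x\in X$ and $r>0$, let $(\phi_a(x,r))_{a\in X}$ be the probability vector
proportional to $b_a^q$, where $b_a=\max\{0,1-\|x-a\|/r\}$. We claim that
\begin{equation}\label{eq:unity}
\sum_a|\phi_a(x,r)-\phi_a(y,r')|\le4eq\,\theta,\qquad \theta=\frac{\|x-y\|+|r-r'|}{\min\{r,r'\}} .
\end{equation}
Let $b'_a$ be the values for $(y,r')$. Then $|b_a-b'_a|\le\theta$, so
$|b_a^q-b_a'^q|\le q\theta(b_a^{q-1}+b_a'^{q-1})$. Since $b_x=1$, H\"older's inequality gives
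$\sum b_a^{q-1}\le n^{1/q}\sum b_a^q\le e\sum b_a^q$, and likewise for $b'$. The left side of
\eqref{eq:unity} is at most $2\sum|b_a^q-b_a'^q|$ divided by the larger normalizing sum. This proves the claim.

For $0\le j\le J$ define the $1$-Lipschitz radii $r_j(x)=\max_{i\le j}\ell^{-i-1}\rho_i(x)$. They satisfy
$\ell^{-J-1}\rho_j\le r_j\le\rho_j/\ell$. Put
$$
\Delta_j(x)=\sum_a\phi_a(x,r_j(x))\Delta_a,\qquad c_j(x)=\sum_a\phi_a(x,r_j(x))p_j(a),\qquad\Delta_{J+1}(x)=0 .
$$
Every landmark that occurs in $c_j(x)$ is within $2\rho_j(x)$ of $x$. The nonlinear correction is
$$
w(x)=\sum_{j=0}^JD_j(x)\,(x-c_j(x))\in U^\perp,\qquad D_j(x)=\Delta_j(x)-\Delta_{j+1}(x).
$$
The radii are chosen so that a level is active only below a gap in scale:
\begin{equation}\label{eq:gap}
j<J\ \text{ and }\ D_j(x)\ne0\quad\Longrightarrow\quad r_{j+1}(x)>r_j(x)\quad\Longrightarrow\quad
\rho_{j+1}(x)>\ell\rho_j(x).
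\end{equation}

\begin{lemma}\label{lem:glue}
For $x,y\in X$ and $v=x-y$, we have $\|w(x)-w(y)\|=o(\sqrt\eps)\|v\|$ and
$$
|v^TGv-\ip{w(x)-w(y),v}|\le(1-\gamma+o(1))\,\eps\|v\|^2 .
$$
\end{lemma}

\begin{proof}
Let $s=\|v\|>0$. By \eqref{eq:unity}, the weights that define $D_j$ and $c_j$ change between $x$ and $y$ by
\begin{equation}\label{eq:change}
\Ot\big(s/(s+\rho_j(x))\big)
\end{equation}
in $\ell_1$ norm. (This is trivial when $s\ge\rho_j(x)/2$.) All landmarks that occur in $c_j(x)$ or $c_j(y)$
are within $O(s+\rho_j(x))$ of $x$ and $y$. So the $j$th term of $w$ changes by
$\Ot(s)\max_a\|\Delta_a\|_F$, which proves the first claim.

Let $j_0$ be the least $j<J$ with $\rho_{j+1}(x)>10s$, or $J$ if there is none. Then $\rho_{j_0}(x)\le10s$
and $\rho_{j_0}(y)\le11s$. Let $T_j$ be the contribution of level $j$ to $\ip{w(x)-w(y),v}$.

Suppose $j<j_0$, and let $z\in\{x,y\}$. If $D_j(z)\ne0$, then $\rho_j(z)\le11s/\ell$ by \eqref{eq:gap}.
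Moreover $D_j(z)$ is a difference of two convex combinations of the $H_a$. Hence \eqref{eq:crude} gives
$T_j=O(\eps s^2/\ell)$.

Suppose $j\ge j_0$. We have the identity
$$
T_j=\tfrac12v^T(D_j(x)+D_j(y))v+\tfrac12(R(x)-R(y)),\qquad R(z)=v^TD_j(z)(x+y-2c_j(z)).
$$
We show that $R(x)-R(y)=\Ot(\eps^2s^2)$, and for this may assume that $D_j(x)$ or $D_j(y)$ is nonzero. Then
$x$ and $y$ lie in the cell of every landmark $c$ that occurs in $c_j(x)$ or $c_j(y)$. This is clear for
$j=J$. For $j<J$, put $\rho=\rho_{j+1}(x)>10s$. By \eqref{eq:gap}, both $\rho_j(x)$ and $\rho_j(y)$ are at
most $(0.1+o(1))\rho$. So $c$ is within $(0.3+o(1))\rho$ of $x$ and $y$, while $\rho_{j+1}(y)>0.9\rho$.
Lemma~\ref{lem:linear}(a) now gives
$$
|v^T\Delta_a(x+y-2c)|=O\big(\eps^2s(s+\rho_j(x))\big)
$$
for all $a$ and all these $c$. Both $R(x)$ and $R(y)$ are linear combinations of these numbers, with
coefficient vectors that differ by \eqref{eq:change}. This proves the bound on $R(x)-R(y)$.

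The sum over $j\ge j_0$ telescopes, and we obtain
$$
v^TGv-\ip{w(x)-w(y),v}=v^T\Big(G-\tfrac12\Delta_{j_0}(x)-\tfrac12\Delta_{j_0}(y)\Big)v+o(\eps s^2).
$$
The matrix in parentheses is a convex combination of matrices $H_a$ with $a$ within $11s/\ell$ of $x$ or of
$y$. In the first case write $v=(a-y)+(x-a)$. Then \eqref{eq:fine} and \eqref{eq:crude} give
$|v^TH_av|\le(1-\gamma+o(1))\eps s^2$. The second case is symmetric.
\end{proof}

\paragraph{The Embedding}
It remains to realize both corrections with few extra coordinates. Put $\kappa=(1-\gamma^2)/\gamma^2$. By
\eqref{eq:S}, the operator $B=(P-\kappa S)^{1/2}$ on $U^\perp$ is defined and is within $o(1)$ of the
identity. Let
$$
h(x)=BPx-\tfrac\kappa2B^{-1}w(x),\qquad f_0(x)=\big((I-P)x,\ \sqrt{1-\gamma^2}\,Ax,\ \gamma h(x)\big).
$$
For $v=x-y$, the first claim of Lemma~\ref{lem:glue} gives
$$
\|h(x)-h(y)\|^2=\|Pv\|^2-\kappa v^TSv-\kappa\ip{w(x)-w(y),v}+o(\eps)\|v\|^2\le2\|v\|^2 .
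$$
Since $\|Av\|^2=\|Pv\|^2+v^T(S+G)v$, it follows that
$$
\|f_0(x)-f_0(y)\|^2=\|v\|^2+(1-\gamma^2)\big(v^TGv-\ip{w(x)-w(y),v}\big)+o(\eps)\|v\|^2 .
$$
By Lemma~\ref{lem:glue}, the relative error is at most $(1-\gamma+o(1))\eps$.

Finally, apply the JL lemma to $h(X)$ with accuracy $\eps/(4\gamma)$. This adds at most $\gamma\eps/2$ to the
relative error, so the resulting map satisfies \eqref{eq:jl}. Its dimension is at most
$$
\dim U+m+C\gamma^2\eps^{-2}\ln n
$$
for an absolute constant $C$. Here $\dim U=o(\eps^{-2})$ and $\ln n\le2\ln(\eps n)$. Letting $\gamma\to0$
proves Theorem~\ref{thm:upper}, and with it Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:linear}}\label{sec:linear}

Let $\bar x$ be the projection of $x$ onto $U_0^\perp$. Consider the matrices $\bar x\odot\bar x$ for
$x\in X$, and
$$
(\bar x-\bar y)\odot(\bar x+\bar y-2\bar c)=(\bar x-\bar c)\odot(\bar x-\bar c)-(\bar y-\bar c)\odot(\bar y-\bar c)
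$$
for $x,y$ in the cell of a landmark $c$. Discard those that vanish, and scale the others to Frobenius norm
$1$. This gives at most $n^4$ matrices $C_i$. Their span has dimension at most $L$, by the bounds on
landmarks and because $\bar c=0$ for $c\in X_J$.

For $U\supseteq U_0$, define an operator on $\Sym(U^\perp)$ by
$T_U(H)=\eps^{-4}\sum_i\ip{H,C_i}PC_iP$. It is positive semidefinite, has rank at most $L$, and satisfies
$0\le\ln\det(I+T_U)=O(L\ell)$. By compactness we can choose $U$ to minimize
$$
\ln\det(I+T_U)+\sqrt L\,\dim U .
$$
Comparison with $U_0$ shows that $\dim U=\Ot(\sqrt L)$. Let $\cC$ be spanned by the eigenvectors of $T_U$
with eigenvalue at least $1$, and let $\cN$ be its orthogonal complement. Then $\dim\cC\le L$. For $H\in\cN$
we have $|\ip{H,C_i}|\le\eps^2\|H\|_F$, which gives (a).

For (b), take a unit vector $e\perp U$ and put $U'=U+\R e$. Let $\mathcal{E}$ be the orthogonal complement of
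$\Sym(U'^\perp)$ in $\Sym(U^\perp)$. The operator $T_{U'}$ is the compression of $T_U$ to $\Sym(U'^\perp)$. By
Jacobi's identity for complementary minors, $\det(I+T_{U'})/\det(I+T_U)$ is the determinant of the compression
of $(I+T_U)^{-1}$ to $\mathcal{E}$. We have $(I+T_U)^{-1}\preceq I-\Pi_\cC/2$, and
$\det Q\le e^{\tr(Q-I)}$ for positive definite $Q$. So the ratio is at most
$\exp(-\tr(\Pi_{\mathcal{E}}\Pi_\cC)/2)$. By minimality it is at least $\exp(-\sqrt L)$. Hence
$$
\sum_\alpha\|E_\alpha e\|^2\le\sum_\alpha\|\Pi_{\mathcal{E}}E_\alpha\|_F^2=\tr(\Pi_{\mathcal{E}}\Pi_\cC)\le2\sqrt L ,
$$
which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:repair}}\label{sec:repair}

Fix $a$. For $H\in\cN$, each requirement in \eqref{eq:fine} and \eqref{eq:crude} has the form
$|\ip{H,B_i}|\le\theta_i$. Here $B_i=\Pi_\cN(Pu\odot Pv)$ for unit vectors $u,v$, and $\theta_i$ is
$(1-\gamma)\eps$ or $5\eps$. In all cases $\|B_i\|_F\le1$.

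For most $y$, the requirement \eqref{eq:fine} has $\|B_i\|_F^2\le1/2+o(1)$. By \eqref{eq:pca}, all but
$\Ot(\sqrt n)$ points $y$ satisfy both $s:=\|a-y\|\ge\rho_J(a)$ and
$|\ip{Pa,Py}|\le\rho_J(a)\rho_J(y)/\ell$. For such $y$ we have $\rho_J(y)\le2s$, so $\ip{Pa,Py}=o(s^2)$ and
$$
2\|Pa\|\|Py\|\le\|Pa-Py\|^2+2\ip{Pa,Py}\le(1+o(1))s^2 .
$$
Expand $P(a-y)\odot P(a-y)$. By Lemma~\ref{lem:linear}(a), the two square terms have projections onto $\cN$ of
norm $O(\eps^2s^2)$. The mixed term has
$$
\|2Pa\odot Py\|_F^2=2\|Pa\|^2\|Py\|^2+2\ip{Pa,Py}^2\le(1/2+o(1))s^4,
$$
as required.

Discard the requirements with $B_i=0$, and put $t_i=\min\{\theta_i/\|B_i\|_F,5\eps\}$. By the choice of $m$,
and since $\eps n\ge\max\{1/\eps,\sqrt n\}$,
$$
\mu:=\sum_ie^{-(1-3\gamma)mt_i^2/4}\le n(\eps n)^{-1-\gamma}+\Ot(\sqrt n)(\eps n)^{-1/2}+n^4(\eps n)^{-12}
\le2\eps^{-1+\gamma}.
$$

For a set $I$ of requirements, let $\Pi_I$ project onto the span of the $B_i$ with $i\in I$. Start with
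$I=\emptyset$. While some $i$ has $|\ip{M-\Pi_IM,B_i}|>\theta_i$, add it to $I$. This step increases
$\|\Pi_IM\|_F^2$ by at least $t_i^2$. Let $r=\lceil\eps^{-1+\gamma/2}\rceil$. If the process makes $r$ steps,
then some set $I$ of size $r$ has $\|\Pi_IM\|_F^2\ge\sum_{i\in I}t_i^2$.

For a fixed such set, take a $\gamma$-net of the unit sphere of the span. Since
$\sum_{i\in I}t_i^2\le25\eps^2r=o(1)$, Lemma~\ref{lem:tail} bounds the probability of this event by
$(3/\gamma)^r\prod_{i\in I}e^{-(1-3\gamma)mt_i^2/4}$. The sum over all sets of size $r$ is at most
$(3\mu/\gamma)^r/r!\le2^{-r}$. So, with probability $1-o(1)$, the process stops in fewer than $r$ steps for
every $a$.

There are $n^{O(r)}$ choices of $a$ and of a set $I$ with $|I|\le r$. By Lemma~\ref{lem:tail} and a
$(1/2)$-net, with probability $1-o(1)$ all of them satisfy
$\|\Pi_IM\|_F=O(\sqrt{r\ell/m})\le\eps^{1/2+\gamma/5}$. Let $\Delta_a=\Pi_IM\in\cN$ for the final set $I$.
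Then $\ip{G-\Delta_a,B_i}=\ip{M-\Pi_IM,B_i}$ for every $i$, so all requirements hold. \qed

\end{document}
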